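\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{The Minimax Regret of Decentralized Contextual Bandits\\ with Shared and Node-Specific Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear contextual bandits on a network of $N$ nodes. Each of $K$ arms has a $d_c$-dimensional parameter shared by all nodes and a $d_{i,s}$-dimensional parameter specific to node $i$. Deng and Jia (2025) gave regret bounds for this model in which the cost of the shared parameter grows as $\sqrt N$. We determine the minimax regret up to universal constants. For independent contexts drawn from unknown node-dependent distributions, and for horizons $T$ above an explicit polynomial threshold, it is
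\[
\Theta\Big(\sqrt{K d_c\min\{d_c,\log K\}\,NT}+\sum_{i=1}^N\sqrt{K d_{i,s}\min\{d_{i,s},\log K\}\,T}\Big).
\]
The rate involves no context-diversity constant and no logarithm of $T$, $N$ or the dimensions. It is attained by a polynomial-time algorithm without a central server, in which each node exchanges summaries of the shared coordinates $O(\log^2T)$ times. The lower bound holds even with unlimited communication. To our knowledge, the characterization is new already for a single node.
\end{abstract}

\section{Introduction}

A platform that sets prices in many cities solves many related learning problems at once. Some features act on demand in the same way everywhere, and their effect can be learned from the data of all cities. Other features matter in one city only. \citet{DJ} model this as a network of linear contextual bandits in which the parameter of each arm has a shared block and a node-specific block.

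Two simple approaches mark the extremes. Independent learners pay $N$ times for the shared block. A single learner that stacks all parameters pays once, but it needs all the data and works in a very high dimension. Deng and Jia propose NetLinUCB as a compromise. With the number of arms treated as a constant, their Theorem~1 bounds its regret by
\begin{equation}\label{eq:DJ}
O\Big(\sqrt{\tfrac{d_cNT}{c_{\rm div}}\log\tfrac{c_{\rm div}NT}{d_c}}+\sum_{i=1}^N d_{i,s}\sqrt{T\log T}\Big).
\end{equation}
Here $c_{\rm div}$ is a lower bound on the smallest eigenvalue of the context covariance. Contexts have norm at most one, so $c_{\rm div}\le1/d_c$, and both terms are at least linear in the dimension. For a second algorithm, Net-SGD-UCB, they state a bound with square roots of the dimensions and a factor $\sqrt{\log T}$.

Our goal is to find the best possible regret in this model, as a function of all its parameters, and to attain it in a decentralized way.

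\subsection{Related Work}

Three groups of papers bear on this question.

\textbf{Finite-Armed Linear Bandits.} With $K$ arms and one parameter of dimension $d$, the algorithms of \citet{Auer} and \citet{Chu} have regret $\tilde O(\sqrt{dT})$. For oblivious contexts, \citet{LWZ} identify the rate $\sqrt{dT\log T\log K}$ up to iterated logarithms, and \citet{Jin} treats adaptive contexts. For i.i.d.\ contexts, the bounds of \citet{Ruan}, \citet{Kim} and \citet{ZJZ} are tight up to logarithmic factors. Lower bounds in this literature use a separate feature vector for each arm, so they do not transfer to a model in which all arms see one context. In that model, \citet{NO} obtain $\tilde O(\sqrt{KdT})$ when the context distribution is known. Without contexts, the exact order $\sqrt{KT}$ is due to \citet{ACFS} and \citet{AB}.

\textbf{Distributed Bandits.} \citet{Wang}, \citet{Amani} and \citet{Fan} reach the pooled regret, up to logarithmic factors, with little communication. All agents have the same parameter in these papers.

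\textbf{Shared and Specific Parameters.} \citet{LW} and \citet{Shi} study federated bandits with a global and a local block, coordinated by a server. The first of these papers assumes diverse contexts. The hybrid model of \citet{LCLS} splits the parameter across arms instead of nodes, and \citet{DS} analyze it under a diversity condition. The work closest to ours is \citet{DJ}, which contains no lower bound.

\subsection{Our Contributions}

Throughout, $\log$ has base two, and
\[
\psi(d)=\min\{d,\log K\},\qquad \varphi(d)=d\,\psi(d),\qquad \rho_i=\frac{\varphi(d_c)}{N}+\varphi(d_{i,s}).
\]
We show that, for $T\ge K\log^3K$ and mean rewards in $[-1,1]$, the minimax regret is within universal constants of
\begin{equation}\label{eq:rate}
\mathcal R=\sum_{i=1}^N\min\big\{T,\sqrt{K\rho_iT}\big\}.
\end{equation}
\begin{itemize}
\item Theorem~\ref{thm:upper} gives a decentralized algorithm, NetDesign, with regret $O(\mathcal R)$. For fixed $K$ this is $O(\sqrt{d_cNT}+\sum_i\sqrt{d_{i,s}T})$, which improves both bounds of Deng and Jia. Context covariances may be singular, and shared and node-specific features may be arbitrarily correlated.
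\item Theorem~\ref{thm:lower} shows that every algorithm has worst-case regret $\Omega(\mathcal R)$. Thus a block of dimension $d$ costs exactly a factor $\sqrt{\min\{d,\log K\}}$ more than a count of parameters suggests.
\end{itemize}

Several ingredients are borrowed. Keeping a design independent of its own rewards goes back to \citet{Auer}. Eliminating local parameters by a Schur complement is the method of \citet{FW}, also used by \citet{LCLS}. Letting the variance target grow with the estimated gap follows \citet{Monster} and \citet{SX}. Our multiplicative update and its telescoping analysis adapt \citet{CCLY}, and our leave-one-out argument adapts \citet{ForW}. The doubling penalties resemble the tests of \citet{PDG}. The lower bound combines Gaussian posteriors \citep{RT} with soft covering \citep{HV}.

The main new steps are a low-rank decomposition of the pooled estimation error (Lemma~\ref{lem:rank}), the use of penalties to replace $\log K$ by the dimension (Proposition~\ref{prop:penalty}), and a covering argument that holds for all adaptive experiments at once (Proposition~\ref{prop:priors}).

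\subsection{Structure of the Paper}

Section~\ref{sec:problem} states the model and Section~\ref{sec:algo} describes the algorithm. Section~\ref{sec:theory} presents the guarantees with proof sketches and compares them with earlier bounds. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:notation} lists the notation, and Appendices~\ref{app:upper} and~\ref{app:lower} contain the full proofs.

\section{Problem Formulation}\label{sec:problem}

There are $N$ nodes, $K\ge2$ arms and $T$ synchronous rounds. In round $t$, node $i$ sees a context $x_{i,t}=(u,z)\in\R^{d_c}\times\R^{d_{i,s}}$, where $d_c,d_{i,s}\ge1$. It pulls an arm $a_{i,t}=k$ and receives $f_i^k(x_{i,t})+\epsilon_{i,t}^k$, where
\[
f_i^k(x)=u^\top\theta_c^k+z^\top\theta_{i,s}^k .
\]
The noise variables are centered, $1$-sub-Gaussian, and independent of each other and of the contexts. Write $f_i^*(x)=\max_kf_i^k(x)$, and let $k^*=k_i^*(x)$ be the first maximizer. As in \citet{DJ}, any two nodes may communicate between rounds.

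\begin{definition}[Cumulative regret]
The regret of the network is
\[
R(T)=\E\sum_{t=1}^T\sum_{i=1}^N\big(f_i^*(x_{i,t})-f_i^{a_{i,t}}(x_{i,t})\big).
\]
\end{definition}

\begin{assumption}[Independent contexts and bounded means]\label{ass}
The contexts are independent across nodes and rounds, and $x_{i,t}$ has an unknown law $P_i$. On the support of $P_i$ we have $|f_i^k|\le1$ for all $k$.
\end{assumption}

\begin{remark}
Deng and Jia require $\|x_{i,t}\|\le1$ and $\|(\theta_c^k,\theta_{i,s}^k)\|\le1$, which implies $|f_i^k|\le1$. We call this the \emph{unit-ball normalization}. Their proof of \eqref{eq:DJ} takes the contexts to be i.i.d.\ with full-rank covariance. We need no rank condition.
\end{remark}

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. For a matrix $S\succeq0$ with pseudoinverse $S^\dagger$, set $\|y\|^2_{S^{-1}}=y^\top S^\dagger y$ if $y$ is in the range of $S$, and $\|y\|^2_{S^{-1}}=\infty$ otherwise.

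\section{Online Algorithms}\label{sec:algo}

NetDesign first sorts the nodes into groups. Node $i$ joins group $g$, where $g\ge0$ is the least integer with $\varphi(2^g)\ge\rho_i$. Then $2^g\ge d_{i,s}$. In group $g$ we append zero coordinates so that the node-specific dimension is $2^g$ and the shared dimension is $\max\{d_c,2^g\}$. Groups run separately.

Until Theorem~\ref{thm:upper} we consider a single group, and write $N$ for its size and $d_c\ge d_s\ge1$ for its dimensions. We drop the node index when it is clear.

Time is divided into epochs $m=0,1,\dots$, with parameters
\begin{equation}\label{eq:param}
\begin{gathered}
\delta=2^{-m},\qquad J=16(m+\lceil\log K\rceil),\qquad
\eta_c=\max\Big\{1,\frac{\psi(d_c)}{J\delta}\Big\},\qquad
\eta_s=\max\Big\{1,\frac{\psi(d_s)}{J\delta}\Big\},\\
n=\Big\lceil\frac{2K}{\delta}\Big(\frac{\eta_cd_c}{N}+\eta_sd_s\Big)\Big\rceil,\qquad \tau=\frac{Jn}{K}.
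\end{gathered}
\end{equation}
These satisfy $n\ge2K$, $\eta_s\le\eta_c\le n\eta_s$ and $\tau\ge2/\delta^2$. An epoch consists of $Jn$ calibration rounds followed by $J$ stages of $2n$ rounds.

Each node enters the epoch with \emph{scores} $L^k(x)\in[-1,1]$, which are pessimistic estimates of $f^k(x)$. In epoch $0$ they equal $-1$. Every pull is either \emph{monitored} or \emph{recorded}. A monitored reward is used at once to test the scores. A recorded reward is not read until the epoch ends.

\subsection{Adaptive Penalties}

Each node keeps a penalty $q^k$ and a running sum $Q^k$ for each arm. They start the epoch at $q^k=\delta$ and $Q^k=0$. After a monitored pull of arm $k$ with context $x$ and reward $r$, and provided that $q^k<2$, the node sets
\[
Q^k\leftarrow Q^k+L^k(x)-r-q^k/2 .
\]
If now $Q^k>\tau q^k$, it doubles $q^k$ and resets $Q^k$ to zero. A penalty therefore doubles at most $m+1$ times. A \emph{greedy pull} is a monitored pull of an arm that maximizes $L^k(x)-q^k$.

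Let $q_j^k$ be the penalty at the start of stage $j$, and $q_{J+1}^k$ its value at the end of the epoch. Define a baseline and an estimated cost by
\[
M(x)=\max_k\big(L^k(x)-q_1^k\big),\qquad c_j^k(x)=\big(M(x)-L^k(x)\big)^++q_j^k\ \in[\delta,4].
\]

\subsection{NetDesign}

In stage $j$, a node with context $x$ \emph{proposes} arm $k$ with probability $w_j^k(x)$, and proposes nothing with the remaining probability. It starts from $w_1^k=\delta/K$. The first half of a stage tests the proposals and the second half records them. Algorithm~\ref{alg} gives the steps, using the quantities defined next.

\textbf{Confidence radius.} Fix an arm $k$ and a stage $j$. Let the rows of $U_i$ and $Z_i$ be the shared and node-specific features of the pulls of $k$ that node $i$ recorded in this stage. Put
\[
\tilde U_i=(I-Z_iZ_i^\dagger)U_i,\qquad S_i=\tilde U_i^\top\tilde U_i,\qquad S=\sum_iS_i .
\]
For a context $x=(u,z)$ at node $i$, let
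\[
v^s=\|z\|^2_{(Z_i^\top Z_i)^{-1}},\qquad \tilde u=u-U_i^\top Z_i(Z_i^\top Z_i)^\dagger z,\qquad v^c=\|\tilde u\|^2_{S^{-1}} .
\]
Let $\mathcal A_j$ be the set of arms whose penalty at this node did not change in the first half of stage $j$. Define
\[
b_j^k(x)=\min\{1,\eta_sv^s+\eta_cv^c\},\qquad \bar b_j(x)=\sum_{k\in\mathcal A_j}w_j^k(x)\,b_j^k(x).
\]
Arm $k$ is \emph{flagged} at $x$ if $k\in\mathcal A_j$ and $b_j^k(x)>c_j^k(x)/8+4\bar b_j(x)$. The next proposal probabilities are
\begin{equation}\label{eq:update}
w_{j+1}^k(x)=w_j^k(x)\cdot\frac{q_j^k}{q_{j+1}^k}\cdot
\begin{cases}2&\text{if $k$ is flagged at $x$,}\\ 1/2&\text{otherwise.}\end{cases}
\end{equation}
At the end of the epoch, the confidence radius is
\[
h^k(x)=\frac{c_{J+1}^k(x)}{8}+\frac{32}{J}\sum_{j=1}^J\bar b_j(x).
\]

\textbf{Point estimate.} Form $U_i,Z_i,\tilde U_i,S$ again, now from all pulls of arm $k$ recorded in the epoch, and let $r_i$ be the vector of their rewards. A least-squares solution for the whole group is
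\begin{equation}\label{eq:ls}
\hat\theta_c^k=S^\dagger\sum_i\tilde U_i^\top r_i,\qquad \hat\theta_{i,s}^k=Z_i^\dagger\big(r_i-U_i\hat\theta_c^k\big).
\end{equation}
Let $\hat f^k(x)=u^\top\hat\theta_c^k+z^\top\hat\theta_{i,s}^k$.

\begin{definition}\label{def:score}
If $h^k(x)<1$, the next score $L_+^k(x)$ is $\hat f^k(x)-h^k(x)$ clipped to $[-1,1]$. Otherwise $L_+^k(x)=-1$.
\end{definition}

\begin{algorithm}[htbp]
\caption{NetDesign (one epoch at one node)}\label{alg}
\textbf{Input}: Scores $L^k$ and the parameters \eqref{eq:param}.
\begin{algorithmic}[1]
\STATE Set $q^k\gets\delta$, $Q^k\gets0$ and $w_1^k\gets\delta/K$ for all $k$. Make $Jn$ greedy pulls.
\FOR{stage $j=1$ to $J$}
\STATE For $n$ rounds: if an arm $k$ with $q^k=q_j^k$ is proposed, make a monitored pull of $k$, called a \emph{trial pull}. Otherwise make a greedy pull.
\STATE Set $\mathcal A_j\gets\{k:q^k=q_j^k\}$.
\STATE For $n$ rounds: if an arm $k\in\mathcal A_j$ is proposed, make a recorded pull of $k$. Otherwise make a greedy pull.
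\STATE For each arm, sum the matrices $S_i$ over the group. Define $w_{j+1}$ by \eqref{eq:update}.
\ENDFOR
\STATE Compute the sums in \eqref{eq:ls} over the group.
\end{algorithmic}
\textbf{Output}: Scores $L_+^k$ for the next epoch.
\end{algorithm}

\section{Theoretical Performance Guarantee}\label{sec:theory}

We first bound the regret of NetDesign, then show that no algorithm does better, and finally compare with earlier bounds.

\subsection{Regret Analysis for NetDesign}

We analyze one complete epoch. Pointwise statements refer to $x$ in the support of $P_i$. The symbol $X$ denotes a draw from $P_i$ that is independent of everything else.

\begin{definition}\label{def:cons}
Scores are \emph{$\delta$-conservative} if, for each node and arm, there are a random variable $W\ge0$ and a random function $\xi\ge0$, both determined before the scores are first used, such that for all $x$,
\[
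L^k(x)-f^k(x)\le W+\xi(x),\qquad \E W\le1024\,\delta,\qquad \E\,\xi(x)\le1024\,\delta/K.
\]
Their \emph{shortfall} is $Y=\sum_i\E\big(f_i^*(X)-L_i^{k^*}(X)\big)^+$.
\end{definition}

The terms $\xi$ can be summed over the arms. The terms $W$ cannot, and a greedy rule favors the arm with the largest $W$. The penalties remove this bias.

\begin{proposition}[Penalties]\label{prop:penalty}
Suppose that the scores are $\delta$-conservative. Let $q^k(t)$ be the penalty at the start of round $t$. At each node:
\begin{enumerate}
\item[(a)] $\E\,q_{J+1}^k\lesssim\delta$ for each $k$.
\item[(b)] $\E\sum_t\big(L^{a_t}(x_t)-q^{a_t}(t)-f^{a_t}(x_t)\big)\lesssim Jn\delta$, where the sum runs over the monitored pulls of the epoch up to any fixed round.
\item[(c)] $\E[M(X)-f^*(X)]\lesssim\delta$.
\end{enumerate}
\end{proposition}

The next two propositions show that the proposals are cheap and yet cover every arm at every context.

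\begin{proposition}[Average uncertainty]\label{prop:loo}
For each stage $j$, $\sum_i\E\,\bar b_{i,j}(X)\lesssim N\delta$.
\end{proposition}

\begin{proposition}[Cost and coverage]\label{prop:cover}
We always have $\sum_kw_j^k(x)\le1$. For each stage $j$,
\[
\sum_i\E\sum_kw_{i,j}^k(X)\,c_{i,j}^k(X)\lesssim N\delta .
\]
For each node, arm and context, at least $J/4$ stages satisfy $b_j^k(x)\le h^k(x)$.
\end{proposition}

Different contexts may be covered by different stages. Even so, the pooled error splits into a part of rank $O(d_s)$ and a remainder of small variance. This lets the two blocks pay $\psi(d_s)$ and $\psi(d_c)$ separately.

\begin{proposition}[Pooled error]\label{prop:pool}
The scores $L_+$ are $(\delta/2)$-conservative. For each node, arm and context,
\[
\E\big(f^k(x)-L_+^k(x)\big)^+\le2\,\E\,h^k(x)+32\delta .
\]
\end{proposition}

\begin{proposition}[Regret of an epoch]\label{prop:epoch}
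In every epoch, $Y\lesssim N\delta$, and the expected regret of the group is $\lesssim NJn\delta$.
\end{proposition}

We now return to the whole network.

\begin{theorem}[Cumulative regret of NetDesign]\label{thm:upper}
Under Assumption~\ref{ass}, for every $T\ge K\log^3K$, NetDesign satisfies
\[
R(T)\lesssim\mathcal R\le\sqrt{K\varphi(d_c)NT}+\sum_{i=1}^N\sqrt{K\varphi(d_{i,s})T}.
\]
Each node takes part in $O(\log^2T)$ exchanges, and the network sends $O(NKd_c^2\log^2T)$ real numbers in total.
\end{theorem}

\begin{proof}[Proof sketch]
In one group, put $\rho=\varphi(d_c)/N+\varphi(d_s)$. Epoch $m$ lasts about $K\rho4^m$ rounds and costs about $2^{-m}$ per pull, so the total is $O(N\sqrt{K\rho T})$. The extra cost of learning the shared block once in each group forms a geometric series. The full proof is in Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}\label{rem:zero}
Suppose that $N_0$ further nodes have no node-specific features. They can form one more group and run the algorithm with frozen penalties. Their regret is then $O(N_0\log K+\sqrt{Kd_cN_0T\log K})$; see the end of Appendix~\ref{app:upper}.
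\end{remark}

\subsection{Regret Lower Bound}

We hide a few good arms among many decoys. Decoys with parameter zero would be too easy to reject. We therefore construct decoys that remain indistinguishable from good arms for about as long as it takes to estimate their parameters.

\begin{proposition}[Indistinguishable priors]\label{prop:priors}
There are universal constants $r_0$ and $\kappa\in(0,1]$ with the following property. For each integer $r\ge r_0$ and $G=\lceil2^{r/100}\rceil$, there are unit vectors $y_1,\dots,y_G\in\R^r$, points $\vartheta_1,\dots,\vartheta_G$ in the ball of radius $2$, and a law $\nu_0$ on that ball such that:
\begin{enumerate}
\item[(a)] $y_j^\top\vartheta_j\ge1/2$, $y_j^\top\vartheta_l\le1/4$ for $l\ne j$, and $y_j^\top\vartheta\le1/4$ for $\nu_0$-almost all $\vartheta$.
\item[(b)] Let $\nu_1$ be uniform on $\{\vartheta_j\}$. Consider any experiment with $n$ observations $\Delta x_t^\top\vartheta+\mathcal N(0,1)$, where the $x_t$ are chosen adaptively in the unit ball and $n\Delta^2\le\kappa r^2$. Its laws under $\vartheta\sim\nu_0$ and $\vartheta\sim\nu_1$ are within $1/10$ in total variation.
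\end{enumerate}
\end{proposition}

\begin{proposition}[One learner]\label{prop:single}
Let $d\ge1$ and $H\ge K\varphi(d)$. There are a law on unit contexts in $\R^d$ and a prior on $(\theta^1,\dots,\theta^K)$, with $|x^\top\theta^k|\le1$ and $\|\theta^k\|^2\le Kd^2/H$, such that under standard Gaussian noise every learner has expected regret $\gtrsim\sqrt{K\varphi(d)H}$ in $H$ rounds. This holds even if all contexts are revealed in advance.
\end{proposition}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $T\ge K$. For every algorithm, with any amount of communication, some instance with standard Gaussian noise satisfies Assumption~\ref{ass} and has $R(T)\gtrsim\mathcal R$. If $T\ge K\max\{d_c^2/N,\max_id_{i,s}^2\}$, the instance can be chosen to satisfy the unit-ball normalization, and
\[
R(T)\gtrsim\sqrt{K\varphi(d_c)NT}+\sum_{i=1}^N\sqrt{K\varphi(d_{i,s})T}.
\]
\end{theorem}

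\begin{proof}[Proof sketch]
Apply Proposition~\ref{prop:single} to the shared block with $H=NT$, and separately to each node-specific block with $H=T$. The full proof is in Appendix~\ref{app:lower}.
\end{proof}

\subsection{Comparisons and Insights}

Table~\ref{tab} compares the guarantees. The first two rows are the bounds stated by \citet{DJ}, with $K$, the noise level and the tuning parameters treated as constants. The third inserts the stacked dimension $K(d_c+\sum_id_{i,s})$ into the single-agent bound of \citet{LWZ} and omits iterated logarithms. It presumes a central learner that acts for the nodes one at a time.

\begin{table}[htbp]
\centering\small
\begin{tabular}{lll}
\toprule
Algorithm&Regret&Exchanges\\
\midrule
NetLinUCB&$\sqrt{(d_cNT/c_{\rm div})\log(c_{\rm div}NT/d_c)}+\sum_id_{i,s}\sqrt{T\log T}$&every round\\
Net-SGD-UCB&$\sqrt{d_cNT\log T}+\sum_i\sqrt{d_{i,s}T\log T}$&every round\\
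Stacked learner&$\sqrt{K(d_c+\sum_id_{i,s})NT\log(NT)\log K}$&every pull\\
\midrule
NetDesign&$\sqrt{K\varphi(d_c)NT}+\sum_i\sqrt{K\varphi(d_{i,s})T}$&$O(\log^2T)$\\
Lower bound&$\sqrt{K\varphi(d_c)NT}+\sum_i\sqrt{K\varphi(d_{i,s})T}$&unlimited\\
\bottomrule
\end{tabular}
\caption{Orders of regret for long horizons.}\label{tab}
\end{table}

Centralization can improve the worst-case regret by at most a constant factor. With equal node-specific dimensions $d_s$, the shared block stops affecting the order of the regret once $N\ge\varphi(d_c)/\varphi(d_s)$. For fixed $K$, the regret grows as the square root of each dimension. Linear growth, as in \eqref{eq:DJ}, is unavoidable only when the number of arms is exponential in that dimension.

A node evaluates its scores and proposal probabilities at a new context by replaying the stored stages. This takes $O(K(d_c+d_{i,s})^2\log^2T)$ operations per round, in addition to $O(K)$ pseudoinverses per stage.

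\section{Conclusion}\label{sec:conclusion}

We have determined, up to universal constants, the minimax regret of networked contextual bandits with shared and node-specific parameters and i.i.d.\ contexts. The rate is attained without a server, without context diversity and with polylogarithmically many exchanges. The result is theoretical: we have not optimized the constants or run experiments. We leave open the exact order for $T<K\log^3K$, for short horizons under the unit-ball normalization, and for adversarial contexts.

\appendix

\section{Notation Summary}\label{app:notation}

\begin{center}\small
\begin{tabular}{ll}
\toprule
Notation&Description\\
\midrule
$x=(u,z)$, $X$&Context with shared and node-specific parts; an independent draw\\
$\psi(d)$, $\varphi(d)$&$\min\{d,\log K\}$ and $d\,\psi(d)$\\
$\delta$, $J$, $n$&Accuracy, number of stages and half-stage length of an epoch\\
$L^k$, $L_+^k$, $Y$&Current scores, next scores and shortfall\\
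$q^k$, $Q^k$, $\tau$&Penalty, running sum and threshold scale\\
$M$, $c_j^k$, $w_j^k$&Baseline, estimated cost and proposal probability\\
$v^s,v^c$; $\eta_s,\eta_c$&Node-specific and shared variances; their weights\\
$b_j^k$, $\bar b_j$, $h^k$&Stage uncertainty, its weighted sum over arms, and confidence radius\\
\bottomrule
\end{tabular}
\end{center}

\section{Supporting Results for NetDesign}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:penalty}]
Fix a node and an arm $k$. For a level $q\in\{\delta,2\delta,\dots,1\}$, let $\epsilon_1,\epsilon_2,\dots$ be the noises of the monitored pulls of $k$ made while $q^k=q$. Put
\[
\zeta_q^\pm=\sup_{s\ge0}\sum_{l\le s}(\pm\epsilon_l-q/4).
\]
These pulls are selected before their noise is seen. Hence $\exp\big(\frac q2\sum_{l\le s}(\pm\epsilon_l-q/4)\big)$ is a supermartingale, and the maximal inequality gives
\begin{equation}\label{eq:ville}
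\Prb(\zeta_q^\pm>y)\le e^{-qy/2},\qquad \E\,\zeta_q^\pm\le2/q .
\end{equation}

\textbf{Part (a).} Take $W$ and $\xi$ from Definition~\ref{def:cons}. Let $\Xi=\sum_t\xi(x_t)$, summed over all $3Jn$ rounds of the epoch. These contexts are independent of $\xi$, so $\E\,\Xi\lesssim\tau\delta$. At a level $q\ge4W$, the running sum never exceeds $\Xi+\zeta_q^-$. A doubling at level $q$ therefore requires $q<4W$, or $q<2\Xi/\tau$, or $\zeta_q^->\tau q/2$. It follows that
\[
q_{J+1}^k\le\delta+8W+\frac{4\Xi}{\tau}+\sum_q2q\,\ind\{\zeta_q^->\tau q/2\}.
\]
By \eqref{eq:ville} and $\tau\ge2/\delta^2$, the last sum has expectation at most $\sum_q2q\,e^{-q^2/(2\delta^2)}\lesssim\delta$.

\textbf{Part (b).} Consider the first $s\ge1$ monitored pulls of $k$ at a level $q\le1$. The running sum is at most $\tau q$ before the last of them, and the last one contributes at most $2$ to the sum below. Thus
\[
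\sum_{l\le s}\big(L^k(x_l)-q-f^k(x_l)\big)\le\tau q+\sum_{l<s}(\epsilon_l-q/2)+2\le\tau q+\zeta_q^++2 .
\]
At level $2$ every term is nonpositive. The total contribution of arm $k$ is therefore at most $2\tau q_{J+1}^k+\sum_q(\zeta_q^++2)$. Its expectation is $\lesssim\tau\delta+1/\delta\lesssim\tau\delta$. Now sum over the arms and use $K\tau=Jn$.

\textbf{Part (c).} Let $M_t(x)=\max_k(L^k(x)-q^k(t))$. Penalties never decrease, so $M\le M_t$ in each calibration round $t$. The context $x_t$ is independent of $M_t$, and the pull is greedy. Hence
\[
\E[M(X)-f^*(X)]\le\E[M_t(x_t)-f^*(x_t)]\le\E\big[L^{a_t}(x_t)-q^{a_t}(t)-f^{a_t}(x_t)\big].
\]
Average over the $Jn$ calibration rounds and apply (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loo}]
Fix an arm $k$ and condition on the history up to the middle of stage $j$. Associate a row with each of the remaining $n$ rounds at node $i$: the context if a pull of $k$ is recorded, and zero otherwise. Zero rows change none of $S_i$, $v^s$ and $v^c$. The rows are i.i.d.\ within each node and independent across nodes.

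Give node $i$ an independent $(n+1)$st row with the same law. Let $v^s$, $v^c$, $\tilde u$ and $b_i$ be evaluated at this row, using the original data. A zero row has $b_i=0$. Therefore
\[
\E\,b_i=\ind\{k\in\mathcal A_{i,j}\}\,\E\big[w_{i,j}^k(X)\,b_{i,j}^k(X)\big].
\]
Since $\eta_s,\eta_c\ge1$,
\begin{equation}\label{eq:split}
b_i\le\eta_s\min\{1,v^s\}+\eta_c\min\{1,v^c\}\ind\{v^s\le1\}.
\end{equation}

\textbf{Node-specific component.} In the enlarged matrix $Z_i$, the last row has leverage $v^s/(1+v^s)$, read as $1$ if $v^s=\infty$. The $n+1$ leverages are exchangeable and sum to at most $d_s$. Hence
\begin{equation}\label{eq:local}
\Prb(v^s>1)\le\E\min\{1,v^s\}\le\frac{2d_s}{n+1}.
\end{equation}

\textbf{Common component.} Let $\hat u_1,\dots,\hat u_{n+1}$ be the rows of $\tilde U_i$ recomputed with the extra row. Put $S_i'=\sum_t\hat u_t\hat u_t^\top$ and $S'=S-S_i+S_i'$. If $v^s<\infty$, the recursive least-squares identities give
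\[
\hat u_{n+1}=\frac{\tilde u}{1+v^s},\qquad S_i'=S_i+gg^\top,\qquad g=\frac{\tilde u}{\sqrt{1+v^s}} .
\]
If $v^s=\infty$, the new row is fitted exactly, so $\hat u_{n+1}=0$ and $S_i'=S_i$. We then put $g=0$.

Let $\mu_t=\hat u_t^\top(S')^\dagger\hat u_t$ and $\ell=g^\top(S')^\dagger g\le1$. When $v^s<\infty$,
\[
\ell=(1+v^s)\mu_{n+1}=\frac{v^c}{1+v^s+v^c},
\]
where the fraction is read as $1$ if $v^c=\infty$. This has two consequences:
\begin{equation}\label{eq:two}
\min\{1,v^c\}\ind\{v^s\le1\}\le6\mu_{n+1},\qquad \ell\le2\mu_{n+1}+\ind\{v^s>1\}.
\end{equation}
Because $S_i\preceq S\preceq S'$,
\[
\sum_{t=1}^{n+1}\mu_t=\tr\big((S')^\dagger S_i\big)+\ell\le\tr(S^\dagger S_i)+\ell .
\]
The $\mu_t$ are exchangeable. Taking expectations and using \eqref{eq:local} and \eqref{eq:two} gives
\[
(n-1)\,\E\,\mu_{n+1}\le\E\tr(S^\dagger S_i)+\frac{2d_s}{n+1}.
\]

\textbf{Total.} We have $\sum_i\tr(S^\dagger S_i)\le d_c$. By \eqref{eq:split} and $\eta_c\le n\eta_s$,
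\[
\sum_i\E\,b_i\le\frac{2\eta_sNd_s}{n+1}+\frac{6\eta_c}{n-1}\Big(d_c+\frac{2Nd_s}{n+1}\Big)\lesssim\frac{\eta_cd_c+\eta_sNd_s}{n}\le\frac{N\delta}{2K}.
\]
Summing over the $K$ arms finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Fix a node and a context $x$.

\textbf{Total weight.} A flagged arm has $b_j^k>4\bar b_j$, so the flagged arms have total weight at most $1/4$. Thus $\sum_kw_{j+1}^k\le\frac12\sum_kw_j^k+\frac12$. The first claim follows by induction, for all $j\le J+1$.

\textbf{Cost.} Let $\Gamma_j=\sum_kw_j^kc_j^k$, so that $\Gamma_1\le4\delta$. We have $c_{j+1}^k\le c_j^k\,q_{j+1}^k/q_j^k$, and a flagged arm has $c_j^k<8b_j^k$. Therefore $\Gamma_{j+1}\le\Gamma_j/2+16\bar b_j$. The second claim follows from Proposition~\ref{prop:loo}.

\textbf{Coverage.} Suppose that arm $k$ is flagged in $F$ stages. The penalty ratios in \eqref{eq:update} telescope, so
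\[
1\ge w_{J+1}^k\ge\frac{\delta}{K}\cdot\frac{\delta}{2}\cdot2^{2F-J},
\qquad\text{and hence}\qquad F\le\frac J2+m+\frac{1+\log K}{2}.
\]
At most $m+1$ stages have $k\notin\mathcal A_j$. Since $2m+(3+\log K)/2\le J/8$, these two kinds of stage number at most $5J/8$. In at most $J/8$ stages, $\bar b_j$ exceeds eight times its average over $j$. At least $J/4$ stages remain. In each of them, $b_j^k\le c_j^k/8+4\bar b_j\le h^k$.
\end{proof}

We turn to the pooled estimate. Fix a node $i$ and an arm $k$. Let $\mathcal F$ contain everything up to the end of the epoch except the rewards recorded in it. Those rewards influence no decision in the epoch, and a pull is classified before its noise is drawn. Given $\mathcal F$, the vector $\epsilon$ of recorded noises of arm $k$ therefore has independent, centered, $1$-sub-Gaussian entries. The radius $h=h^k$ is positive and determined by $\mathcal F$.

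Embed each context as $\tilde x\in\R^{d_c+Nd_s}$, with $z$ in the block of its node. Let the rows of $D_j$ be the embedded contexts of the pulls of $k$ recorded in stage $j$ by all nodes. Let $D$ stack $D_1,\dots,D_J$.

\begin{lemma}[Low-rank decomposition]\label{lem:rank}
For each $x$ with $h(x)<1$,
\[
\hat f^k(x)-f^k(x)=\sqrt{h(x)}\,\big\langle g_s(x)+g_c(x),\epsilon\big\rangle,
\]
where $g_s$ and $g_c$ are determined by $\mathcal F$. For $\circ\in\{s,c\}$, the vectors $g_\circ(x)$ lie in one subspace of dimension at most $16d_\circ$, and $\|g_\circ(x)\|^2\le32\delta/\psi(d_\circ)$.
\end{lemma}

\begin{proof}
We consider only contexts with $h(x)<1$. Say that stage $j$ \emph{covers} $x$ if $\eta_sv^s+\eta_cv^c\le h(x)$ in that stage. By Proposition~\ref{prop:cover}, at least $J/4$ stages cover $x$.

\textbf{One stage.} Let $j$ cover $x$. Using the matrices of stage $j$, put $\alpha_j(x)=Z_i(Z_i^\top Z_i)^\dagger z$, extended by zeros on the rows of the other nodes. Put $\beta_j(x)=\tilde US^\dagger\tilde u$, where $\tilde U$ stacks $\tilde U_1,\dots,\tilde U_N$. Since $Z_l^\top\tilde U_l=0$ and $U_l^\top\tilde U_l=S_l$ for every node $l$,
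\begin{equation}\label{eq:rep}
D_j^\top(\alpha_j+\beta_j)=\tilde x,\qquad \alpha_j\perp\beta_j,\qquad \|\alpha_j\|^2=v^s,\qquad \|\beta_j\|^2=v^c .
\end{equation}
For fixed $j$, the vectors $\alpha_j(x)$ span a space of dimension at most $d_s$.

\textbf{All stages.} By \eqref{eq:rep}, $\tilde x$ lies in the row space of $D$. The least-squares error is therefore $\sqrt{h(x)}\,\langle a(x),\epsilon\rangle$, where $a(x)=(D^\top)^\dagger\tilde x/\sqrt{h(x)}$. These vectors lie in a subspace of the column space of $D$ of dimension at most $d_c+d_s\le2d_c$. The vector $a(x)$ is the shortest solution of $D^\top a=\tilde x/\sqrt{h(x)}$. Averaging \eqref{eq:rep} over the covering stages gives another solution. As $\eta_c\ge\eta_s$, this shows that
\begin{equation}\label{eq:total}
\|a(x)\|^2\le\frac{4}{J\eta_s}\le\frac{4\delta}{\psi(d_s)}.
\end{equation}

\textbf{Choice of subspace.} We use the maximal-volume principle \citep{GT}. Let $\lambda=16/(J\eta_c)$. Give a finite family $x_1,\dots,x_r$ the value $\lambda^{-r}\det[\langle a(x_l),a(x_{l'})\rangle]$, and give the empty family the value $1$. The values are bounded. Choose a family whose value is at least half the supremum. Its vectors $a(x_l)$ are linearly independent; let $\mathcal V$ be their span.

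Adding a context at most doubles the value, so
\begin{equation}\label{eq:dist}
\operatorname{dist}(a(x),\mathcal V)^2\le2\lambda\le\frac{32\delta}{\psi(d_c)}\qquad\text{for all }x .
\end{equation}
Removing a context also at most doubles the value. Each $a(x_l)$ is thus at squared distance at least $\lambda/2$ from the span of the others. Equivalently, the dual basis $e_1,\dots,e_r$ of $\mathcal V$ satisfies $\|e_l\|^2\le2/\lambda$.

\textbf{Dimension of the subspace.} Write $e_l=Dy_l$. If stage $j$ covers $x_{l'}$, then \eqref{eq:rep} gives
\[
\ind\{l=l'\}=\langle a(x_{l'}),e_l\rangle=\frac{\tilde x_{l'}^\top y_l}{\sqrt{h(x_{l'})}}
=\frac{\langle\alpha_j(x_{l'})+\beta_j(x_{l'}),D_jy_l\rangle}{\sqrt{h(x_{l'})}} .
\]
Let $r_j$ be the number of members of the family that stage $j$ covers. For these members, collect the columns $\alpha_j/\sqrt h$, $\beta_j/\sqrt h$ and $D_jy_l$ into matrices $\mathsf A$, $\mathsf B$ and $\mathsf E_j$. Then
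\[
I_{r_j}=\mathsf A^\top\mathsf E_j+\mathsf B^\top\mathsf E_j,\qquad \operatorname{rank}\mathsf A\le d_s,\qquad \|\mathsf B\|_F^2\le r_j/\eta_c .
\]
Multiply the identity on the left by the orthogonal projector onto $\ker\mathsf A$ and take traces. This yields
\[
r_j-d_s\le\|\mathsf B\|_F\|\mathsf E_j\|_F\le\frac{r_j}{2}+\frac{\|\mathsf E_j\|_F^2}{2\eta_c},
\]
so $\|\mathsf E_j\|_F^2\ge\eta_c(r_j-2d_s)$. Sum over $j$ and use $\sum_jr_j\ge rJ/4$:
\[
\frac{J\eta_c\,r}{8}=\frac{2r}{\lambda}\ge\sum_l\|e_l\|^2\ge\sum_j\|\mathsf E_j\|_F^2\ge J\eta_c\Big(\frac r4-2d_s\Big).
\]
Hence $r\le16d_s$. Let $g_s(x)$ be the orthogonal projection of $a(x)$ onto $\mathcal V$, and let $g_c=a-g_s$. The norm bounds follow from \eqref{eq:total} and \eqref{eq:dist}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pool}]
Let $G_\circ(x)=\langle g_\circ(x),\epsilon\rangle$ if $h(x)<1$, and $G_\circ(x)=0$ otherwise. If $h(x)<1$, Lemma~\ref{lem:rank} gives $|\hat f^k-f^k|\le h+(G_s^2+G_c^2)/2$. If $h(x)\ge1$, then $0\le f^k-L_+^k\le2h$. Clipping moves a number toward $f^k(x)\in[-1,1]$ without passing it. In all cases, therefore,
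\begin{equation}\label{eq:both}
L_+^k-f^k\le\tfrac12(G_s^2+G_c^2),\qquad (f^k-L_+^k)^+\le2h+\tfrac12(G_s^2+G_c^2).
\end{equation}
Given $\mathcal F$, the variable $G_\circ(x)$ is sub-Gaussian with variance proxy $\sigma^2=32\delta/\psi(d_\circ)\le32\delta$. The second claim follows.

For the first claim, we bound $G_\circ^2\le W_\circ+\xi_\circ$ in one of two ways.
\begin{itemize}
\item If $d_\circ\le\log K$, let $\Pi$ project onto the subspace that contains the vectors $g_\circ(x)$. Take $W_\circ=\sigma^2\|\Pi\epsilon\|^2$ and $\xi_\circ=0$. Then $\E W_\circ\le16d_\circ\sigma^2=512\delta$.
\item If $d_\circ>\log K$, take $W_\circ=2\sigma^2\ln K\le64\delta$ and $\xi_\circ=(G_\circ^2-W_\circ)^+$. Then
\[
\E\,\xi_\circ(x)\le\int_{W_\circ}^\infty2e^{-y/(2\sigma^2)}\,dy=\frac{4\sigma^2}{K}\le\frac{128\delta}{K}.
\]
\end{itemize}
By \eqref{eq:both}, $W=(W_s+W_c)/2$ and $\xi=(\xi_s+\xi_c)/2$ satisfy Definition~\ref{def:cons} at level $\delta/2$.
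\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:epoch}]
The scores of epoch $0$ are $1$-conservative and have $Y\le2N$. By Proposition~\ref{prop:pool}, the scores of every later epoch are conservative at its level. So Proposition~\ref{prop:penalty} always applies.

\textbf{Shortfall.} Since $M\ge L^k-q_{J+1}^k$ for all $k$,
\[
c_{J+1}^{k^*}\le M-L^{k^*}+2q_{J+1}^{k^*}\le(M-f^*)+(f^*-L^{k^*})^++2q_{J+1}^{k^*}.
\]
The arm $k^*(X)$ is independent of the penalties. Parts (a) and (c) of Proposition~\ref{prop:penalty} thus give $\sum_i\E\,c_{i,J+1}^{k^*}(X)\le Y+O(N\delta)$. By Propositions~\ref{prop:loo} and~\ref{prop:pool}, the next shortfall is at most
\[
2\sum_i\E\,h_i^{k^*}(X)+32N\delta\le Y/4+O(N\delta).
\]
As $\delta$ halves in each epoch, induction gives $Y\lesssim N\delta$.

\textbf{Monitored pulls.} Write the regret of a monitored pull of arm $a$ in round $t$ as
\[
\big[f^*-L^a+q^a(t)\big]+\big[L^a-q^a(t)-f^a\big],
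\]
with all functions evaluated at $x_t$. By Proposition~\ref{prop:penalty}(b), the second brackets have expected sum $\lesssim NJn\delta$ over the group.

Put $s_t=(f^*-L^{k^*})^++q^{k^*}(t)$. For a greedy pull, the first bracket is at most $s_t$. For a trial pull in stage $j$, we have $q^a(t)=q_j^a$ and
\[
L^a-q_j^a\ge M-c_j^a\ge L^{k^*}-q^{k^*}(t)-c_j^a .
\]
The first bracket is then at most $s_t+c_j^a$. The context $x_t$ is independent of the scores, penalties and weights in force at round $t$. Summed over the nodes, $s_t$ has expectation at most $Y+O(N\delta)$. By Proposition~\ref{prop:cover}, the trial costs $c_j^a$ of one round have expected sum $O(N\delta)$. The monitored pulls therefore have expected regret $\lesssim NJn\delta$.

\textbf{Recorded pulls.} Fix a node and a stage $j$. The numbers $\gamma_k=\int w_j^k\,(f^*-f^k)\,dP_i\ge0$ are determined at the start of the stage. Given the past, a round in the second half has expected regret $\sum_{k\in\mathcal A_j}\gamma_k$ from recorded pulls. A round $t$ in the first half has expected regret $\sum_{k:\,q^k(t)=q_j^k}\gamma_k$ from trial pulls. The latter set of arms contains $\mathcal A_j$. In expectation, recorded pulls thus cost no more than trial pulls, which in turn cost no more than all monitored pulls.
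\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{One group.} In the notation of Section~\ref{sec:algo}, let $\rho=\varphi(d_c)/N+\varphi(d_s)$ and $d=\max\{d_c/N,d_s\}$. Then $\rho\ge d\min\{d,\log K\}\ge d\ge1$. We claim that the regret of the group is
\begin{equation}\label{eq:group}
\lesssim N\sqrt{K\rho T}.
\end{equation}
If $T\le K\rho$, the trivial bound $2NT$ suffices. Otherwise put $y=\sqrt{T/(K\rho)}>1$. Epoch $m$ lasts $3Jn\ge6K\rho4^m$ rounds, so only epochs with $2^m\le y$ begin. Completing the last epoch can only increase the regret. By \eqref{eq:param}, $Jn\delta\lesssim K(\rho2^m+dJ)$. By Proposition~\ref{prop:epoch}, the regret is
\[
\lesssim NK\sum_{m\le\log y}\big(\rho2^m+d(m+\log K)\big)\lesssim NK\big(\rho y+d\,y^{1/3}\log K\big).
\]
If $d\ge\log K$, then $d\log K\le\rho$. If $d<\log K$, then $d\le\sqrt\rho$ and $\log K\le(T/K)^{1/3}=\rho^{1/3}y^{2/3}$. In both cases $d\log K\le\rho y^{2/3}$, which proves \eqref{eq:group}.

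\textbf{All groups.} Now let $N$ and $d_c$ refer to the whole network, and let group $g$ have $N_g\ge1$ nodes. Since $2\varphi(d)\le\varphi(2d)\le4\varphi(d)$, its nodes satisfy $\rho_i\le\varphi(2^g)\le4\rho_i$. By \eqref{eq:group} and the inequality of arithmetic and geometric means, its regret is
\[
\lesssim\sqrt{KT}\Big(\sqrt{N_g\varphi(d_c)}+N_g\sqrt{\varphi(2^g)}\Big)
\lesssim\sqrt{KT}\Big(\frac{\varphi(d_c)}{\sqrt{\varphi(2^g)}}+N_g\sqrt{\varphi(2^g)}\Big).
\]
When $K\varphi(2^g)>T$, we use the bound $2N_gT$ instead. Every nonempty group has $\varphi(2^g)\ge\varphi(d_c)/N$, and $\varphi(2^g)$ at least doubles with $g$. Summing the geometric series gives
\[
R(T)\lesssim\sqrt{K\varphi(d_c)NT}+\mathcal R .
\]
If $K\varphi(d_c)\le NT$, the first term is at most $\mathcal R$. Otherwise $\mathcal R=NT$ and the claim is trivial.

\textbf{Communication.} There are $O(\log T)$ epochs, each with $O(\log T)$ stages because $T\ge K$. An exchange computes $O(Kd_c^2)$ sums, since the appended zero coordinates need not be sent. Each sum takes $2(N_g-1)$ messages along a spanning tree of the group.
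\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:zero}]
Set $d_s=0$, replace $\psi(d_c)$ by $\log K$, raise $n$ to at least $2$, and keep every penalty at $\delta$. Then $v^s=0$, and the proofs of Propositions~\ref{prop:loo} and~\ref{prop:cover} apply with the node-specific terms absent. In Lemma~\ref{lem:rank}, averaging over the covering stages gives $\|a(x)\|^2\le4\delta/\log K$, so we take $g_s=0$ and $g_c=a$.

In Proposition~\ref{prop:pool}, use the second alternative, for which $W$ is deterministic and $O(\delta)$. Then $\E\max_k(L^k-f^k)(X)\lesssim\delta$, which gives Proposition~\ref{prop:penalty} directly. Proposition~\ref{prop:epoch} follows as before.

Since $J\lesssim2^m\log K$, epoch $m$ costs $\lesssim N_0J2^{-m}+2^mKd_c\log K$. The remark is trivial if $N_0T\le Kd_c\log K$. Otherwise only epochs with $4^m\le N_0T/(Kd_c\log K)$ begin, and summing over them gives the bound.
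\end{proof}

\section{Supporting Results for the Lower Bound}\label{app:lower}

Symbols from the description of the algorithm are reused here with new meanings. We need two standard facts. First, the sets $\{p>0\}$, with $p$ in a $V$-dimensional space of functions, form a class of VC dimension at most $V$ \citep{Dud}. Second, for a class of VC dimension at most $V$, the empirical measure $\nu$ of $G$ independent draws from $\gamma$ satisfies $\E\sup_A|\nu(A)-\gamma(A)|\lesssim\sqrt{V/G}$ \citep[Theorem~8.3.23]{Ver}.

\begin{proof}[Proof of Proposition~\ref{prop:priors}]
Below, $o(1)$ refers to $r\to\infty$.

\textbf{Construction.} Draw $\vartheta_1,\dots,\vartheta_G$ independently from $\gamma=\mathcal N(0,I_r/r)$, and put $y_j=\vartheta_j/\|\vartheta_j\|$. Chernoff bounds give $\gamma(\|\vartheta\|\notin[1/2,2])\le2e^{-r/8}$, and $\gamma(y^\top\vartheta>1/4)\le e^{-r/32}$ for each unit vector $y$. Since $G^2e^{-r/32}=o(1)$, with probability $1-o(1)$ all $\vartheta_j$ have norm in $[1/2,2]$ and $y_j^\top\vartheta_l\le1/4$ for all $l\ne j$.

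By the two facts above and Markov's inequality, we can fix such a sample for which also
\begin{equation}\label{eq:vc}
\sup_p\big|\nu_1(p>0)-\gamma(p>0)\big|\le\omega,\qquad \omega=O(r/\sqrt G),
\end{equation}
where $p$ ranges over the polynomials of degree at most two. Let $\nu_0$ be $\gamma$ conditioned on $\|\vartheta\|\le2$ and $\max_jy_j^\top\vartheta\le1/4$. Then (a) holds, and $\nu_0$ is within $o(1)$ of $\gamma$ in total variation.

\textbf{Comparison of $\nu_1$ with $\gamma$.} By conditioning on its internal randomness, we may assume that the experiment is deterministic. Write $\Prb_\vartheta$, $\Prb_\gamma$ and $\Prb_{\nu_1}$ for the laws of its observations, and let $\ell(\vartheta)=d\Prb_\vartheta/d\Prb_\gamma$. For each outcome, $\ln\ell$ is a polynomial of degree at most two in $\vartheta$, and $\int\ell\,d\gamma=1$. Put $\Lambda=G^{1/4}$. By \eqref{eq:vc},
\[
\frac{d\Prb_{\nu_1}}{d\Prb_\gamma}=\int\ell\,d\nu_1\ge\int_0^\Lambda\nu_1(\ell>s)\,ds
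\ge\int\min\{\ell,\Lambda\}\,d\gamma-\Lambda\omega
\ge1-\int\ell\,\ind\{\ell>\Lambda\}\,d\gamma-\Lambda\omega .
\]
Integrating the positive part of $1-d\Prb_{\nu_1}/d\Prb_\gamma$ against $\Prb_\gamma$ gives
\[
\mathrm{TV}(\Prb_{\nu_1},\Prb_\gamma)\le\Lambda\omega+\Prb\big(\ell(\vartheta)>\Lambda\big).
\]
In the last probability, $\vartheta\sim\gamma$ and the observations are generated from $\vartheta$. We have $\Lambda\omega=o(1)$.

Under the same joint law, $\E\ln\ell(\vartheta)$ is the mutual information between $\vartheta$ and the observations. The posterior is always Gaussian with covariance at most $I_r/r$. Each observation therefore adds at most $\frac12\ln(1+\Delta^2/r)$, and $\E\ln\ell\le n\Delta^2/(2r)\le\kappa r/2$. The negative part of $\ln\ell$ has mean at most $\sup_{s>0}(-s\ln s)<1$. Markov's inequality gives
\[
\Prb(\ell>\Lambda)\le\frac{\kappa r/2+1}{r\ln2/400}.
\]
This is at most $1/20$ for small $\kappa$ and large $r$, which proves (b).
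\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Increase $r_0$ so that $2^r\ge200G$ for all $r\ge r_0$. Let $r=\lfloor\psi(d)\rfloor$.

\textbf{Case 1: $r\ge r_0$.} Use $B=\lfloor d/r\rfloor$ disjoint blocks of $r$ coordinates, and set all other coordinates to zero. Then $r^2B\le\varphi(d)\le4r^2B$ and $K\ge200G$. Put
\[
n=\Big\lceil\frac{20H}{KB}\Big\rceil\le\frac{21H}{KB}\le\frac{H}{4BG},\qquad \Delta^2=\frac{\kappa r^2}{n},\qquad p=\frac{G}{10K}.
\]
The context indexed by $(b,j)$ equals $y_j$ on block $b$ and zero elsewhere. All $BG$ contexts are equally likely.

Independently for each arm $k$ and block $b$, call the pair $(k,b)$ \emph{live} with probability $p$. Block $b$ of $\theta^k$ is $\Delta\vartheta$, where $\vartheta\sim\nu_1$ for a live pair and $\vartheta\sim\nu_0$ otherwise. Since $H\ge Kr^2B$, we have $|x^\top\theta^k|\le2\Delta\le1$. Also $\|\theta^k\|^2\le4B\Delta^2\le Kd^2/H$.

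Let $N_{kb}$ count the pulls of arm $k$ at contexts in block $b$. The event $\{N_{kb}>n\}$ is decided by an experiment with at most $n$ observations of this pair. Indeed, the contexts and all other pairs are independent of the pair and can be simulated. Proposition~\ref{prop:priors}(b) gives
\[
\Prb(N_{kb}>n\mid\text{live})\le\Prb(N_{kb}>n\mid\text{not live})+\frac1{10}\le\frac{2\,\E N_{kb}}{n}+\frac1{10}.
\]
As $\sum_{k,b}N_{kb}=H$, the average of the right side over $(k,b)$ is at most $1/5$.

Call a live pair $(k,b)$ with parameter $\Delta\vartheta_j$ \emph{missed} if three conditions hold:
\begin{itemize}
\item $N_{kb}\le n$.
\item No other arm is live in block $b$ with the same index $j$. Given that $(k,b)$ is live, this fails with probability at most $Kp/G=1/10$.
\item Context $(b,j)$ appears at least $H/(2BG)$ times. Its expected count is at least $K/G\ge200$, so by Chebyshev's inequality this fails with probability at most $1/50$.
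\end{itemize}
The expected number of missed pairs is therefore at least $KBp/2=BG/20$.

For a missed pair, arm $k$ beats every other arm at context $(b,j)$ by at least $\Delta/4$. Yet another arm is pulled there at least $H/(4BG)$ times. Distinct missed pairs correspond to distinct contexts. The expected regret is thus at least
\[
\frac{BG}{20}\cdot\frac{H}{4BG}\cdot\frac\Delta4=\frac{\Delta H}{320}\gtrsim\sqrt{Kr^2BH}\gtrsim\sqrt{K\varphi(d)H}.
\]

\textbf{Case 2: $r<r_0$.} Here $\varphi(d)\lesssim d$, and we apply the argument of \citet{ACFS} in each coordinate. Let the contexts be uniform on the standard basis. Put $\mu=H/d\ge K$ and $\Delta=\frac14\sqrt{K/\mu}$. Independently for each coordinate $b$, give one uniformly random arm the mean $\Delta$ and the other arms the mean $0$. Then $\Delta\le1$ and $\|\theta^k\|^2\le d\Delta^2\le Kd^2/H$.

Condition on the contexts, and let coordinate $b$ appear $H_b$ times. Let $\E_0$ refer to the instance in which all arms have mean $0$ at $b$. If $k$ is the good arm at $b$, Pinsker's inequality bounds its expected number of pulls there by $\E_0N_{kb}+\frac12H_b\Delta\sqrt{\E_0N_{kb}}$. The average over $k$ is at most $H_b/2+\frac12\Delta H_b^{3/2}/\sqrt K$. Also $\E H_b^{3/2}\le(2\mu^2)^{3/4}\le2\mu^{3/2}$. The expected regret is at least
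\[
\Delta d\Big(\frac\mu2-\frac{\Delta\mu^{3/2}}{\sqrt K}\Big)=\frac{\Delta H}{4}=\frac{\sqrt{KdH}}{16}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $K\le H<K\varphi(d)$. Apply Proposition~\ref{prop:single} in the largest dimension $d'$ with $K\varphi(d')\le H$. Since $\varphi(d'+1)\le4\varphi(d')$, the regret is $\gtrsim H$. For every $H\ge K$, a single learner therefore has regret $\gtrsim\min\{H,\sqrt{K\varphi(d)H}\}$ under some prior with mean rewards in $[-1,1]$.

\textbf{Common component.} Set all node-specific features and parameters to zero. Use this construction in the shared block with $H=NT$. A single learner that sees the contexts in advance can simulate the network. Hence some instance has
\[
R(T)\gtrsim\min\big\{NT,\sqrt{K\varphi(d_c)NT}\big\}.
\]

\textbf{Node-specific component.} Set the shared features and parameters to zero. Give the nodes independent instances with $H=T$. The instances, contexts and noises of the other nodes are independent of those of node $i$, so they act as internal randomness for node $i$. Summing the expected regrets shows that some instance has
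\[
R(T)\gtrsim\sum_i\min\big\{T,\sqrt{K\varphi(d_{i,s})T}\big\}.
\]

\textbf{Total regret.} The two right sides sum to at least $\mathcal R$, so one of them is at least $\mathcal R/2$. If $NT\ge Kd_c^2$ and $T\ge Kd_{i,s}^2$ for all $i$, then $H\ge Kd^2\ge K\varphi(d)$ in every application of Proposition~\ref{prop:single}. All parameters then have norm at most one, and each minimum equals its square-root term.
\end{proof}

\end{document}
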